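# A memory–rate theorem for event-triggered observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely an event-triggered sensor can transmit when it has too little memory to run a copy of the remote observer. The plant is linear, observable and controllable from the disturbance. The sensor is any deterministic device with $M$ internal states and a clock, and its packets may carry arbitrary real data. The estimation error must stay below $\nu$ for all disturbances and measurement noise up to a level $\delta>0$, where $\nu/\delta$ exceeds a plant-dependent constant. Transmissions are counted, in the worst case over initial states, when the actual level is $\varepsilon\le\delta$. For exponentially unstable plants, the least transmission rate is asymptotic to $\max\{h/\ln M,\ \lambda/\ln(1/\varepsilon)\}$ as $M\to\infty$ and $\varepsilon\to0$, where $h$ is the sum and $\lambda$ the largest of the positive real parts of the eigenvalues. For polynomially unstable plants we obtain the rate up to constant factors. These rates are attained by a sensor that runs the observer modulo a time-varying lattice and needs no bound on the plant state. For Lipschitz nonlinear plants with full state measurement, initialized in a compact invariant set, the topological entropy takes the place of $h$ when $\varepsilon=0$ and $\nu\to0$.

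## I. Introduction

When an observer receives its measurements through a network, event-triggered transmissions allow the sensor to remain silent while nothing unexpected happens. The observer then relies on its model, and the sensor has to notice when this is no longer safe. How well it can do so depends on what it can remember.

Two architectures are common. In the first, the sensor runs a copy of the observer and transmits when the copy becomes inaccurate, see, e.g., [3], [4]. The second avoids the copy. Petri, Postoyan, Astolfi, Nešić and Heemels [1], [2] store only the last transmitted output and one scalar variable. They prove practical stability, and a minimum inter-event time when the output has a bounded derivative. These works analyze particular rules, and leave open how many additional transmissions a simple sensor *must* make.

Known fundamental limits mostly concern the channel. Data-rate theorems relate the required number of bits per unit time to the entropy of the plant [5]–[7], and their event-triggered versions account for timing and silence [8], [9]. They place no restriction on the number of packets when each packet can carry real numbers. Trade-offs between complexity and performance are known for quantized stabilization [10], and trade-offs between space and communication are known for distributed counting [11]. We are not aware of an earlier bound on the transmission rate of an event-triggered observer in terms of sensor memory.

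In this paper, we find the least rate over all deterministic sensors with $M$ states and all observers. We consider observable linear plants that are controllable from the disturbance, and we require a fixed accuracy that is a large enough multiple of a known perturbation bound. When the perturbations happen to be absent, the least worst-case rate is

- asymptotic to $h/\ln M$, if the free response grows exponentially;
- of order $M^{-1/\kappa}$, with $\kappa$ given by the Jordan structure, if it grows polynomially;
- zero for a finite $M$, if it is bounded.

We also determine the effect of small perturbations. For an exponentially unstable plant, a sensor that stores one number at the resolution of the actual perturbations must transmit asymptotically $h/\lambda$ times as often as one with unlimited memory, and this factor is attained. The lower bounds hold even if every packet contains the whole measured state, since a sensor cannot check a prediction that it cannot store.

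The lower bounds combine the cut-and-paste argument of automata theory [12] with Bowen's volume estimates [13]. The exponent $\kappa$ also occurs in the slow entropy of unipotent flows [14]. The sensor design borrows modulo-lattice binning from source coding [15], which has been used in control to shorten packets, see, e.g., [16]. Here it serves to store and test a prediction.

Sections II and III give the notation and the problem. Section IV constructs the sensor and the observer. Section V proves their optimality and treats nonlinear plants. Examples follow in Section VI and conclusions in Section VII.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The notation $a\asymp b$ means that each of $a,b$ is at most a constant times the other, and $a\sim b$ means $a=(1+o(1))b$. For lattices $\Gamma\subset G$, the number of classes of $G$ modulo $\Gamma$ is $|G/\Gamma|$.

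Let $A\in\mathbb R^{n\times n}$ not be Hurwitz. We use coordinates $x=(z,z_s)$, with $z\in\mathbb R^d$, in which $A=\operatorname{diag}(A_0,A_s)$. Here $A_s$ is Hurwitz, and $A_0$ is in real Jordan form and has no eigenvalue with negative real part. Thus
$$A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)+\Omega+S,$$
where the three terms commute, $\lambda_i\ge0$ is constant on each Jordan block, $\Omega$ is skew-symmetric and $S$ is nilpotent. We scale the Jordan chains so that the nonzero entries of $S$ equal $d!$. Then $e^{jS}$ is an integer matrix for every $j\in\mathbb Z$, and so
$$e^{jS}\mathbb Z^d=\mathbb Z^d. \tag{1}$$

Let $l_i$ be the position of coordinate $i$ in its chain, starting from $l_i=0$ at the eigenvector. Define
$$h:=\sum_i\lambda_i,\qquad \lambda:=\max_i\lambda_i,\qquad \kappa:=\sum_{i:\lambda_i=0}l_i .$$
Each complex Jordan block of size $n_b$ on the imaginary axis contributes $n_b(n_b-1)/2$ to $\kappa$. Hence $e^{At}$ is bounded on $t\ge0$ if and only if $h=\kappa=0$. When $h=0$, we denote by $\mu$ the size of the largest such block.

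Finally, set
$$F:=e^{A_0},\qquad V(T):=e^{hT}T^\kappa,\qquad g(T):=\sum_{j=0}^T\|F^j\| .$$
As $T\to\infty$, we have $\ln g(T)\sim\lambda T$ if $h>0$, and $g(T)\asymp T^\mu$ if $h=0$.

## III. Problem statement

Consider the plant
$$\dot x=Ax+Ew,\qquad y=Cx+v, \tag{2}$$
with measurable disturbance $w$ and measurement noise $v$. Known inputs are discussed in Remark 3. An *$\varepsilon$-solution* is a solution, from any initial state, with $|w(t)|\le\varepsilon$ and $|v(t)|\le\varepsilon$ for all $t\ge0$. A $0$-solution is called *nominal*.

**Assumption 1.** *The pair $(A,C)$ is observable, the pair $(A,E)$ is controllable, and $A$ is not Hurwitz.* □

The Hurwitz case is excluded only because an initial estimate and open-loop prediction already give a bounded error.

A *sensor* is a deterministic causal system that reads $y$ and sends finitely many packets on each bounded interval. The content of a packet is unrestricted. An *observer* is any map that produces $\hat x(t)$ from $t$ and from the instants and contents of the packets sent in $[0,t]$. A sensor and an observer form a *scheme*.

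**Definition 1.** *A sensor has memory $M$ if it has a state $m(t)\in\{1,\dots,M\}$, with $m(0)$ fixed, such that for all $t<t'$ the state $m(t')$ and the packets sent in $[t,t')$, with their instants, are determined by $t$, $t'$, $m(t)$ and $y|_{[t,t')}$. The value $M=\infty$ means that there is no restriction.* □

Only stored data are counted. The sensor may read $y$ with infinite precision, know the time, and evaluate arbitrary functions. Any digital implementation of the rule in [1] that stores $b$ bits has memory $2^b$.

Fix $\delta,\nu>0$. A scheme is *accurate* if there is an integer $t_0\ge0$ such that
$$|x(t)-\hat x(t)|\le\nu\qquad\text{for all } t\ge t_0 \text{ and all } \delta\text{-solutions}. \tag{3}$$
Let $N(L)$ be the number of packets sent in $[0,L)$. For $\varepsilon\in[0,\delta]$, the *transmission rate* of a scheme is
$$R(\varepsilon):=\limsup_{L\to\infty}\frac1L\sup_{\varepsilon\text{-solutions}}N(L). \tag{4}$$
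The scheme must therefore be safe against perturbations of size $\delta$, and it is judged on how little it transmits when they are smaller.

We seek the infimum $R^*(M,\varepsilon)$ of $R(\varepsilon)$ over all accurate schemes with memory $M$.

**Remark 1.** Our lower bounds hold for every $\nu$, and our upper bounds hold when $\nu/\delta$ exceeds a plant-dependent constant. Both kinds of statement are preserved by a change of coordinates, so we work in those of Section II. □

## IV. Triggering rule and observer

### A. A copy of the observer does not fit in a finite memory

A predicted state is unbounded and cannot be stored. However, a sensor that tests the prediction frequently only has to detect bounded discrepancies, and for this it suffices to know the prediction modulo a coarse lattice. A fixed lattice is in general not mapped into itself by $F$, so we let the lattice vary with time.

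Let $K>0$ and let $q,T$ be positive integers. For $j\ge0$, set $\alpha_i(j):=\lfloor\lambda_ij/\ln2\rfloor$. Let $\beta_i:=2^{\alpha_i(T)}$ if $\lambda_i>0$, and $\beta_i:=T^{l_i}$ if $\lambda_i=0$. Define
$$\Gamma:=K\mathbb Z^d,\qquad \Lambda_j:=KF^j\operatorname{diag}\big(2^{-\alpha_i(j)}\big)\mathbb Z^d,\qquad G:=\frac Kq\operatorname{diag}\big(\beta_i^{-1}\big)\mathbb Z^d .$$

**Lemma 1.** *There is $c_1>0$, depending only on $A$, such that the following holds.*

*(i) For every $j\ge0$, we have $F^j\Gamma\subset\Lambda_j$, and the nonzero points of $\Lambda_j$ have norm at least $K$. There is a map $\pi_j:\mathbb R^d\to q^{-1}\Lambda_j$ with $|\pi_j(z)-z|\le c_1K/q$ for all $z$.*

*(ii) We have $\Gamma\subset G$ and $|G/\Gamma|\le q^dV(T)$. There is a map $\pi:\mathbb R^d\to G$ with $|F^j(\pi(z)-z)|\le c_1K/q$ for all $z$ and all $j\in\{0,\dots,T\}$.* □

**Proof:** The inclusion in (i) holds because $2^{\alpha_i(j)}$ is an integer. The matrix $\operatorname{diag}(2^{-\alpha_i(j)})$ is scalar on each Jordan block, so it commutes with $S$. By (1),
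$$\Lambda_j=Ke^{j\Omega}\operatorname{diag}\big(e^{\lambda_ij}2^{-\alpha_i(j)}\big)\mathbb Z^d .$$
This is a rotated rectangular lattice with sides in $[K,2K)$. Rounding to a nearest point of $q^{-1}\Lambda_j$ has error at most $\sqrt d\,K/q$, which proves (i).

The $\beta_i$ are integers, so $\Gamma\subset G$ and $|G/\Gamma|=q^d\prod_i\beta_i\le q^dV(T)$. We define $\pi$ block by block.

On a block with $\lambda_i>0$, the lattices $F^TG$ and $q^{-1}\Lambda_T$ coincide, and we set $\pi(z):=F^{-T}\pi_T(F^Tz)$. The bound follows from (i), because the negative powers of $F$ are uniformly bounded on this block.

On a block with $\lambda_i=0$, we round each coordinate. The error in coordinate $i$ is at most $KT^{-l_i}/q$. For $j\le T$, the norm of column $i$ of $F^j$ is at most a constant times $T^{l_i}$. Summing over $i$ gives the bound. ■

When $h=\kappa=0$, neither $G$ nor $\pi$ depends on $T$. In that case we also allow $T=\infty$, with $V(\infty):=1$ and $k\bmod\infty:=k$.

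### B. Modular triggering rule

We call $[k,k+1)$ *slot* $k$. By observability, the rows of $Ce^{As}$, $s\in[0,1)$, span $\mathbb R^n$. Hence there are instants $0\le s_1<\dots<s_n<1$ and matrices $\bar H_i$ with $\sum_i\bar H_iCe^{As_i}=I$. Let $H_i$ consist of the first $d$ rows of $\bar H_i$, and set
$$\tilde z_k:=\sum_{i=1}^nH_i\,y(k+s_i).$$
By variation of constants, there is a plant-dependent $c_2>0$ such that every $\varepsilon$-solution satisfies
$$|z(k+1)-Fz(k)|\le c_2\varepsilon,\qquad|\tilde z_k-z(k)|\le c_2\varepsilon. \tag{5}$$

Let $a:=\|F\|\ge1$ and $b:=a(2a+1)+1$, and choose
$$\theta:=4c_2\delta,\qquad K:=(2b+3)\theta,\qquad q:=\lceil4nc_1(2b+3)\rceil .$$
Then $q$ depends only on the plant, and
$$nc_1K/q\le\theta/4. \tag{6}$$

In slot $k$, write $j:=k\bmod T$. The slot is an *update slot* if $j=0$ or if a test failed in slot $k-1$. Otherwise it is a *test slot*.

In an update slot, the sensor clears its main register and accumulates in it, one sample at a time, the class modulo $\Gamma$ of
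$$\zeta:=\sum_{i=1}^n\pi\big(F^{-j}H_i\,y(k+s_i)\big)\in G. \tag{7}$$
It transmits this class at time $k+s_n$ and keeps it until the next update slot.

In a test slot, the sensor accumulates in a second register the class modulo $\Lambda_j$ of
$$\sigma:=\sum_{i=1}^n\pi_j\big(H_i\,y(k+s_i)\big)\in q^{-1}\Lambda_j. \tag{8}$$
The test *fails* if
$$\operatorname{dist}\big(\sigma-F^j\zeta,\ \Lambda_j\big)>\theta. \tag{9}$$
Since $F^j\Gamma\subset\Lambda_j$, condition (9) depends only on the two stored classes. One further bit records whether an update is due. In slot $0$, the sensor also forwards its $n$ samples as it reads them, which requires no storage.

The observer sets $p_0:=\tilde z_0$, and $p_k:=F\hat z_{k-1}$ for $k\ge1$. If no packet arrives in slot $k$, it sets $\hat z_k:=p_k$. Otherwise, $\hat z_k$ is a point of $F^j\zeta+\Lambda_j$ nearest to $p_k$. This coset is determined by the received class. The estimate is
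$$\hat x(t):=\big(e^{A_0(t-k)}\hat z_k,\ e^{A_st}\tilde z_s\big),\qquad t\in[k+1,k+2), \tag{10}$$
where $\tilde z_s$ consists of the last $n-d$ entries of $\sum_i\bar H_iy(s_i)$.

## V. Main result

### A. Stability and inter-event times

For $\varepsilon\in[0,\delta]$, let $T_\varepsilon:=\sup\{l\in\mathbb Z_{\ge0}:\varepsilon g(l)\le\delta\}$, which is infinite when $\varepsilon=0$.

**Theorem 1.** *Under Assumption 1, there is a plant-dependent $c_0>0$ such that, for all $\delta>0$ and all $T$, the scheme of Section IV has memory $2q^{2d}V(T)$ and the following properties.*

*(i) Every $\delta$-solution satisfies $|x(t)-\hat x(t)|\le c_0\delta$ for all $t\ge1$.*

*(ii) After slot $0$, transmissions are at least one time unit apart.*

*(iii) For every $\varepsilon\in[0,\delta]$, we have $R(\varepsilon)\le1/T+1/(T_\varepsilon+2)$. If $T\le T_\varepsilon$, then $R(\varepsilon)=1/T$.* □

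**Proof:** The two registers take at most $q^dV(T)$ and $q^d$ values, which gives the memory bound. Item (ii) holds by construction.

Consider a $\delta$-solution. Let $\sigma$ be the unreduced sum (8), and $\zeta$ the unreduced sum (7) from the latest update slot. By Lemma 1, (5) and (6),
$$|F^j\zeta-z(k)|\le\theta/2\ \text{ in update slots},\qquad|\sigma-z(k)|\le\theta/2\ \text{ in test slots}. \tag{11}$$
We show by induction on $k$ that $\hat z_k=F^j\zeta$ and
$$|\hat z_k-z(k)|\le\begin{cases}(2a+1)\theta&\text{if a test fails in slot }k,\\ 2\theta&\text{otherwise.}\end{cases} \tag{12}$$
First, $|p_k-z(k)|\le b\theta$. This follows from (5) if $k=0$, and from (5) and the induction hypothesis if $k\ge1$.

In an update slot, (11) gives $|F^j\zeta-p_k|<K/2$. By Lemma 1(i), $F^j\zeta$ is the unique point of its coset nearest to $p_k$. Thus $\hat z_k=F^j\zeta$, and (12) follows from (11).

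In a test slot, we have $j\ge1$ and no test failed in slot $k-1$. Hence $\hat z_k=p_k=F^j\zeta$ and $|\hat z_k-z(k)|\le(2a+1)\theta$. By (11), $|\sigma-F^j\zeta|<K/2$, so the distance in (9) equals $|\sigma-\hat z_k|$. If the test does not fail, (11) gives $|\hat z_k-z(k)|\le3\theta/2$. This completes the induction.

By (12), the error in the first component of (10) is at most $e^{2\|A\|}\big((2a+1)\theta+2\|E\|\delta\big)$. The error in the second component is also at most a constant times $\delta$, because this is true of $\tilde z_s-z_s(0)$ and $A_s$ is Hurwitz. This proves (i).

Now consider an $\varepsilon$-solution and a test slot $k+l$ whose latest update slot is $k$. With $j=k\bmod T$, we have $j+l<T$ and
$$\sigma-F^{j+l}\zeta=(\sigma-\tilde z_{k+l})+(\tilde z_{k+l}-F^l\tilde z_k)+F^{j+l}(F^{-j}\tilde z_k-\zeta).$$
The first and last terms have norm at most $\theta/4$, by Lemma 1 and (6). By (5), the middle term has norm at most
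$$c_2\varepsilon\big(1+g(l-1)+\|F^l\|\big)\le2c_2\varepsilon g(l),$$
which is at most $\theta/2$ when $l\le T_\varepsilon$. Such a test therefore does not fail. An update caused by a failed test comes at least $T_\varepsilon+2$ slots after the previous update, and there is none if $T\le T_\varepsilon$. Adding the updates with $j=0$ proves (iii). ■

Theorem 1 needs no bound on $x$ or $\dot y$. Along an exponentially growing solution, the sensor still stores only finitely many bits.

### B. Lower bounds on the transmission rate

By controllability, there is $c_3>0$ such that, for every $\Delta\in\mathbb R^n$, some disturbance $w$ satisfies
$$\int_0^1e^{A(1-s)}Ew(s)\,ds=\Delta,\qquad\sup_s|w(s)|\le c_3|\Delta|. \tag{13}$$
We say that a solution is *silent* on an interval if it generates no packet there. The next lemma shows that a silent sensor must tell apart nearby solutions that will later separate.

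**Lemma 2.** *Let Assumption 1 hold and let $\delta,\nu>0$. There is $r>0$ such that the following holds for every accurate scheme with finite memory and all integers $t\ge t_0$, $T\ge1$. If two nominal solutions $x^1,x^2$ are silent on $[t,t+T)$, produce the same sensor state at time $t$, and satisfy $|x^1(t)-x^2(t)|\le r$, then $|x^1-x^2|\le2\nu$ on $[t,t+T]$.* □

**Proof:** Taking $r\le2\nu e^{-\|A\|}$ gives the claim on $[t,t+1]$.

Let $x^3$ be the solution that equals $x^1$ up to time $t$, and is disturbed only on $[t,t+1)$, according to (13) with $\Delta=e^A(x^2(t)-x^1(t))$. Then $x^3=x^2$ from time $t+1$ on. Let its measurement noise be $C(x^2-x^3)$ on $[t,t+1)$ and zero elsewhere. Both perturbations are bounded by a plant-dependent constant times $r$, so $x^3$ is a $\delta$-solution when $r$ is small enough.

The output of $x^3$ equals that of $x^1$ on $[0,t)$, and that of $x^2$ on $[t,\infty)$. Hence $x^3$ generates the same packets as $x^1$ before $t$, and reaches the sensor state common to $x^1$ and $x^2$. By Definition 1, it is then silent on $[t,t+T)$, as $x^2$ is.

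The observer thus produces the same estimate for $x^1$ and $x^3$ on $[t,t+T)$. Applying (3) to both gives $|x^1-x^2|\le2\nu$ on $[t+1,t+T)$. The endpoint follows by continuity. ■

**Theorem 2.** *Let Assumption 1 hold and let $\delta,\nu>0$. There is $c_4>0$, depending only on the plant, $\delta$ and $\nu$, such that every accurate scheme satisfies the following for every integer $T\ge1$.*

*(i) If it has memory $M<\infty$, then*
$$R(0)\ge\frac1T\Big(1-\frac{c_4M}{V(T)}\Big).$$

*(ii) If $\varepsilon\le\delta$ and $\varepsilon g(T)>c_3d\nu$, then $R(\varepsilon)\ge1/(T+1)$, whatever its memory.* □

**Proof:** (i) We first bound the volume of
$$\mathcal B_T:=\{z\in\mathbb R^d:\ |e^{A_0s}z|\le2\nu\text{ for all }s\in[0,T]\}.$$
Its projection on the coordinates with $\lambda_i>0$ is mapped into a ball of radius $2\nu$ by a matrix of determinant $e^{hT}$.

On a block with $\lambda_i=0$, we have $|e^{A_0s}z|=|e^{Ss}z|$. Each coordinate $z_i$ of this block is, up to a fixed nonzero factor, the coefficient of $s^{l_i}$ in one of the entries of $e^{Ss}z$. That entry is a polynomial of degree less than $d$, bounded by $2\nu$ on $[0,T]$. Rescaling to $[0,1]$ and using equivalence of norms shows that $|z_i|$ is at most a constant times $\nu T^{-l_i}$. Therefore
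$$\operatorname{vol}\mathcal B_T\le c/V(T),$$
with $c$ independent of $T$.

Consider nominal solutions with $z_s=0$, and tile $\mathbb R^d$ by half-open cubes of diameter $r$. Fix an integer $t\ge t_0$. Among the solutions silent on $[t,t+T)$, take those with a given sensor state at time $t$ and with $z(t)$ in a given cube. By Lemma 2, their values $z(t)$ lie in one translate of $\mathcal B_T$. Hence the values $z(t)$ of all these silent solutions lie in a Borel set $Z_t$ that occupies at most the fraction
$$\gamma:=c\,(\sqrt d/r)^d\,M/V(T)$$
of each cube.

Fix an integer $L$, and draw $z(0)$ uniformly from the ball $B_\rho$ of radius $\rho$ about the origin. The cubes that meet $F^tB_\rho$ are contained in $F^tB_{\rho+r\|F^{-t}\|}$. Thus
$$\Pr\big(z(t)\in Z_t\big)\le\gamma\big(1+r\|F^{-t}\|/\rho\big)^d\le2\gamma \tag{14}$$
for all integers $t\in[t_0,L]$, once $\rho$ is large enough.

Consequently, some solution has $z(t)\in Z_t$ for at most $2\gamma L$ of the integers $t\in[t_0,L-T]$. For each remaining integer, this solution generates a packet in $[t,t+T)$. A packet belongs to at most $T$ such windows, so
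$$N(L)\ge(L-T-t_0-2\gamma L)/T.$$
Dividing by $L$ and letting $L\to\infty$ proves (i).

(ii) Since $\|F^j\|\le\sum_i|e_i^\top F^j|$, some coordinate vector $e_i$ satisfies $\sum_{j=0}^T|e_i^\top F^j|\ge g(T)/d$.

Take an $\varepsilon$-solution defined up to an integer time $t\ge t_0$, and continue it with $v=0$. For $j=0,\dots,T$, use (13) in slot $t+T-j$ to displace $z$ by $\varepsilon/c_3$ in the direction of $(F^j)^\top e_i$. The resulting disturbance and its negative lead to states that, at time $t+T+1$, are at least $2\varepsilon g(T)/(c_3d)>2\nu$ apart.

If both continuations were silent on $[t,t+T+1)$, they would have the same estimate there, contradicting (3) by continuity. Keep one that is not silent, and repeat. This yields an $\varepsilon$-solution with a packet in each successive interval of length $T+1$. ■

Item (ii) with $\varepsilon=\delta$ also applies to time-triggered schemes. Their rate is bounded below by a positive constant, however small the actual perturbations are.

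### C. The least transmission rate

The bounds of Theorems 1 and 2 match. In the next statement, $M=\infty$ and $\varepsilon=0$ are allowed, and the corresponding terms are zero.

**Theorem 3.** *Let Assumption 1 hold, and fix $\delta>0$ and $\nu\ge c_0\delta$.*

*(i) If $h>0$, then, as $\min\{M,1/\varepsilon\}\to\infty$,*
$$R^*(M,\varepsilon)\sim\max\Big\{\frac h{\ln M},\ \frac\lambda{\ln(1/\varepsilon)}\Big\}. \tag{15}$$

*(ii) If $h=0$ and $\kappa>0$, then, for all large $M$ and small $\varepsilon$,*
$$R^*(M,\varepsilon)\asymp\max\big\{M^{-1/\kappa},\ \varepsilon^{1/\mu}\big\}.$$

*(iii) If $h=\kappa=0$, then $R^*(M,\varepsilon)\asymp\varepsilon$ for all $M\ge2q^{2d}$ and all small $\varepsilon$.*

*Moreover, $R^*(M,0)=0$ for some finite $M$ if and only if $e^{At}$ is bounded on $t\ge0$.* □

**Proof:** In cases (i) and (ii), let $T_M$ be the supremum of the integers $T$ with $2q^{2d}V(T)\le M$. Theorem 1 gives
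$$R^*(M,\varepsilon)\le1/\min\{T_M,T_\varepsilon\}.$$
In case (i), $T_M\sim(\ln M)/h$ and $T_\varepsilon\sim\ln(1/\varepsilon)/\lambda$. In case (ii), $T_M\asymp M^{1/\kappa}$ and $T_\varepsilon\asymp\varepsilon^{-1/\mu}$. In case (iii), $g(l)=l+1$, and Theorem 1 with $T=\infty$ gives $R^*(M,\varepsilon)\le\varepsilon/\delta$. This proves the upper bounds.

For the lower bounds in $M$, note that $R(\varepsilon)\ge R(0)$ and apply Theorem 2(i). In case (i), take $T=\lceil(\ln M+\ln\ln M)/h\rceil$. Then $V(T)\ge M\ln M$, and
$$R(0)\ge(1-c_4/\ln M)/T\sim h/\ln M.$$
In case (ii), take $T=\lceil(2c_4M)^{1/\kappa}\rceil$, which gives $R(0)\ge1/(2T)$.

For the lower bounds in $\varepsilon$, apply Theorem 2(ii) with the least $T$ such that $\varepsilon g(T)>c_3d\nu$. This $T$ is asymptotic to $\ln(1/\varepsilon)/\lambda$ if $h>0$. It is of order $\varepsilon^{-1/\mu}$ if $h=0$, with $\mu=1$ in case (iii).

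Finally, if $e^{At}$ is unbounded, then $V(T)\to\infty$, and Theorem 2(i) gives $R^*(M,0)>0$ for every finite $M$. The converse follows from (iii). ■

Theorem 3 gives the cost of doing without a copy of the observer. Call a register of $\log_2(1/\varepsilon)$ bits a *word*. It holds one bounded number at the resolution of the actual perturbations. A sensor with $W$ words has $M=\lceil\varepsilon^{-W}\rceil$ states, and substitution gives the following.

**Corollary 1.** *Under the conditions of Theorem 3, fix $W>0$. If $h>0$, then*
$$\lim_{\varepsilon\to0}\frac{R^*(\lceil\varepsilon^{-W}\rceil,\varepsilon)}{R^*(\infty,\varepsilon)}=\max\Big\{1,\ \frac h{W\lambda}\Big\}.$$
*If $h=0$, this ratio stays bounded as $\varepsilon\to0$ if and only if $W\ge\kappa/\mu$.* □

Thus $h/\lambda$ words are necessary and sufficient to match unlimited memory when $h>0$. This number need not be an integer, and it can be much smaller than the number of unstable modes.

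**Remark 2.** Formula (15) remains true if $x(0)$ is restricted to a fixed ball about the origin in (3) and (4). Indeed, the proof of Theorem 2(i) can be run on the coordinates with $\lambda_i>0$, with $e^{hT}$ in place of $V(T)$. There $\|F^{-t}\|\to0$, so (14) holds for fixed $\rho$ and all large $t$. The lower bound in (15) therefore also covers schemes whose error bound has an additional decaying transient, as in [1]. In contrast, the proof of case (ii) uses the uniformity of (3) and (4) over all initial states. □

**Remark 3.** Formula (15) also holds if (2) contains a term $Bu$, where $u$ is exogenous, equals a constant $u_k$ on slot $k$, and is read by both the sensor and the observer. The lower bound follows by taking $u=0$.

For the upper bound, subtract from each sample the contribution of $u_k$ since time $k$. Let $B_0u_k$ be the contribution of $u_k$ to $z(k+1)$. At the end of the slot, the sensor adds $\pi(F^{-j-1}B_0u_k)$ to $\zeta$, and the observer adds $F^{j+1}$ times this vector to $p_{k+1}$. Replace $q$ by $qT$, with $T\ge2$. The new rounding errors then total at most $\theta/4$ between updates, and the two original ones total at most $\theta/4$, so the proof of Theorem 1 applies. The memory grows by a factor $T^{2d}$, which does not affect (15). □

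### D. Nonlinear plants

The constant $h$ is the topological entropy of the linear flow [13]. To show that entropy plays the same role for nonlinear plants, consider
$$\dot x=f(x)+w,\qquad y=x+v,\qquad x(0)\in X. \tag{16}$$
Here $f$ is globally Lipschitz with constant $\ell$, and $X$ is a nonempty compact set that is forward invariant for the nominal flow $\varphi_t$. Perturbed solutions may leave $X$. Accuracy and $R^*$ are defined as in Section III.

Let $\operatorname{sep}(T,\rho)$ be the largest size of a subset of $X$ in which any two distinct points satisfy $\max_{0\le t\le T}|\varphi_t(x)-\varphi_t(x')|>\rho$. Set
$$h_\rho:=\limsup_{T\to\infty}\frac1T\ln\operatorname{sep}(T,\rho).$$
As $\rho\to0$, $h_\rho$ increases to the topological entropy $h_{\rm top}$, which is at most $n\ell$ by Gronwall's inequality.

**Theorem 4.** *For system (16), let $\delta>0$, $\nu\ge3e^\ell\delta$ and $\rho:=\nu/(3e^\ell)$. Then*
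$$h_{2\nu}\le\liminf_{M\to\infty}R^*(M,0)\ln M\le\limsup_{M\to\infty}R^*(M,0)\ln M\le h_\rho .$$
*Both outer terms tend to $h_{\rm top}$ as $\nu\to0$.* □

**Proof:** *Upper bound.* For an integer $T$, let $Y$ be a set attaining $\operatorname{sep}(T,\rho)$. By maximality, every $x\in X$ has a point $\psi(x)\in Y$ whose nominal solution stays within $\rho$ of that of $x$ on $[0,T]$. Extend $\psi$ to a map $\mathbb R^n\to Y$ arbitrarily.

The sensor stores $(\bar x,j)\in Y\times\{1,\dots,T\}$, with $j=T$ initially, and acts at integer times $k$. If $j<T$ and $|y(k)-\varphi_j(\bar x)|\le\rho$, it stays silent and increments $j$. Otherwise it sends $y(k)$ and stores $(\psi(y(k)),1)$.

The observer can reproduce the sensor state. In both cases it therefore knows $x(k)$ to within $\rho+\delta\le2\rho$. Integrating the nominal model over the slot gives an error of at most $(2\rho+\delta)e^\ell\le\nu$.

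A nominal solution generates one packet every $T$ slots, and the memory is $T\operatorname{sep}(T,\rho)$. For any $\eta>0$ and all large $M$, we may therefore take $T=\lfloor\ln M/(h_\rho+\eta)\rfloor$. This proves the upper bound, and shows that $R^*(M,0)\to0$.

*Lower bound.* Lemma 2 holds for (16) with $r:=\min\{\delta/(1+\ell),\,2\nu e^{-\ell}\}$. Its proof is unchanged, except that the connecting arc is
$$x^3(t+s)=x^2(t+s)+(1-s)\big(x^1(t)-x^2(t)\big),\qquad s\in[0,1],$$
for which $|w|\le(1+\ell)r$ and $|v|\le r$.

Partition $X$ into $P$ cells of diameter at most $r$. Take an accurate scheme with memory $M$ and a number $R'$ with $R(0)<R'<1/2$. Call a slot *busy* if it contains a packet or precedes $t_0$. For all large integers $L$, every nominal solution has at most $R'L$ busy slots in $[0,L)$. The other slots form at most $R'L+1$ maximal silent runs.

For each nominal solution, record

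- the set of busy slots;
- the cell containing $x$ at the start of each busy slot and of each run;
- the sensor state at the start of each run.

Two solutions with the same record stay within $2\nu$ of each other on $[0,L]$. This follows from $re^\ell\le2\nu$ on busy slots, and from Lemma 2 on runs. Let $\mathcal H$ be the binary entropy function in nats. There are at most $e^{L\mathcal H(R')}$ possible sets of busy slots, so counting the records gives
$$\operatorname{sep}(L,2\nu)\le e^{L\mathcal H(R')}P^{2R'L+1}M^{R'L+1}.$$
Hence $h_{2\nu}\le\mathcal H(R')+2R'\ln P+R'\ln M$. Let $R'$ decrease to $R^*(M,0)$, and then let $M\to\infty$. The first two terms vanish because $R^*(M,0)\to0$, which proves the lower bound. ■

## VI. Case study

We apply Theorem 3 to three plants, each with $E=I$.

*Battery.* At zero current, the lithium-ion model of [1] has one negative eigenvalue and a simple eigenvalue at zero. Thus $h=\kappa=0$, and a fixed number of bits gives the optimal order $\varepsilon$. For this plant, a copy of the observer can save at most a constant factor as $\varepsilon\to0$.

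*Chain of integrators.* For $n\ge2$ integrators with position measurement, $\kappa=n(n-1)/2$ and $\mu=n$, so
$$R^*(M,\varepsilon)\asymp\max\big\{M^{-2/(n(n-1))},\ \varepsilon^{1/n}\big\}.$$
One word achieves the same order as unlimited memory when $n\le3$. For $n=4$, every sensor with one word loses at least a factor of order $\varepsilon^{-1/12}$.

*Exponentially unstable plant.* For $A=\operatorname{diag}(1,2,3)$ and $C=(1\ \ 1\ \ 1)$, we have $h=6$ and $\lambda=3$. The best sensor with one word transmits asymptotically twice as often as the best sensor with unlimited memory. Two words close the gap, although a copy of the observer has three states.

## VII. Conclusions

We have shown that the memory of the sensor limits event-triggered estimation even when packets are unrestricted. For linear plants under Assumption 1, with $\nu\ge c_0\delta$, we obtained the least transmission rate with its exact asymptotic constant in the exponentially unstable case, and up to constant factors otherwise. A copy of the observer reduced modulo a lattice attains these rates, with a minimum inter-event time and without a bound on the plant state. For fully measured nonlinear plants, the unperturbed rate at fine accuracy is governed by the topological entropy.

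The results concern deterministic sensors and a known perturbation bound, and they count stored data rather than arithmetic operations. We have not determined the least rate for accuracies below $c_0\delta$, for randomized sensors, or for nonlinear plants with partial measurements.
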